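# A Short Proof of the Approximate MASP Guarantees for Log-Gaussian Fields and Centered Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low, Dolan, and Khosla approximate their *Multi-robot Adaptive Sampling Problem* (MASP) by rounding each measurement to its conditional mean on one of finitely many intervals. Their main result, for log-Gaussian fields, is that the approximate value is a lower bound, that refinement improves it, and that the approximate policy earns at least this value in MASP. This paper derives all three claims from one lemma on fixed contingency plans. The lemma rests on the quadratic scaling of variance and on $e^y\ge 1+y$. Neither convexity of the optimal value functions nor the generalized Jensen bounds are needed. The lower bound is proved for arbitrary partitions. The other two claims are proved for *centered* partitions, which move with the predicted mean, and for the policy evaluated at the observed data. The original statement leaves these two conventions implicit, and a counterexample shows that neither can be dropped.

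## Categories and Subject Descriptors

G.3 [**Probability and Statistics**]: stochastic processes; I.2.8 [**Problem Solving, Control Methods, and Search**]: dynamic programming

## General Terms

Theory

## Keywords

adaptive sampling, log-Gaussian process, contingency plan, policy guarantee

## 1. INTRODUCTION

A robot team that maps a field adaptively must plan for a continuum of possible measurements. Low, Dolan, and Khosla [7] model this task as MASP and make it finite with an approximate MASP (aMASP), in which measurements are rounded. Their analysis culminates in a guarantee for log-Gaussian fields (Theorems 3.3 and 3.5 of [7]), which we take as their main theorem:

$$\underline U_i^\nu\le \underline U_i^{\nu+1}\le U_i,\qquad \underline U_i^\nu\le Q_i(\pi^{\nu*})\le U_i .$$

Here $U_i$ is the optimal value of MASP, $\underline U_i^\nu$ is that of aMASP with $\nu$ intervals, and $Q_i(\pi^{\nu*})$ is what the aMASP policy earns in MASP.

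Why should a policy computed from rounded measurements keep its promise on real ones? This paper answers by fixing the robots' plan before comparing the two problems. The comparison then reduces to one exponential at a time. The first inequality of each chain requires centered partitions (Section 3.1), and the policy must be evaluated at the observed data. Without these conventions the guarantee is false (Section 4.1). The relation to earlier work is as follows.

**Optimal Value Functions vs. Fixed Plans** The paper [7] prints no proofs but identifies their ingredients: convexity of the reward, of $U_i$, and of $\underline U_i^\nu$, followed by the generalized Jensen bounds of [2]. The simplest written-out proof of such monotone bounds that we know is Yee's [9, Lemma 4 and Theorem 8], for Markov decision processes. It also goes through convex value functions. MASP is developed further in [6], whose proofs we have not examined. We work instead with fixed plans, whose values have an explicit form. This device comes from the policy trees used for partially observable processes [3, 8]. In that field, fixed policies have served to certify controllers [1] and to obtain Jensen lower bounds [5].

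**Replanning vs. Following One Plan** The policy $\pi^{\nu*}$ solves aMASP again after each measurement. Kuhn, Parpas, and Rustem [4] avoid re-solving a stochastic program by coupling the true and discretized processes. Our way of following a plan uses their idea. One lemma covers both modes of execution.

**Centered vs. Arbitrary Partitions** Yee [9] partitions the disturbance, which corresponds to centered partitions here. In [7], the dependence of the partition on the data is unspecified. For each of the four inequalities above, we determine whether it survives arbitrary dependence.

## 2. MULTI-ROBOT ADAPTIVE SAMPLING PROBLEM (MASP)

### 2.1 Terminology and Notation

Let $\mathcal X$ be a finite set of locations, let $(Z_x)_{x\in\mathcal X}$ be jointly Gaussian, and let $Y_x=e^{Z_x}$ be the log-Gaussian field to be mapped. At each stage $i=0,\dots,t$, the team takes an action and samples one location.

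The *route* $s$ lists the initially sampled locations and the actions taken so far. It determines the robots' positions and a finite, nonempty set of available actions, so any team size and motion constraints are allowed. Action $a$ extends $s$ to $sa$.

Given the data $d$, the vector $Z$ is Gaussian with a mean $\mu$ and a covariance $\Sigma$, and $\Sigma$ depends only on $s$. Since $\mu$ equals the measurement at each sampled location, we can use $(s,\mu)$ in place of $d$ as the state.

If $a$ samples $x'$, its *residual* is $\xi=Z_{x'}-\mu_{x'}$. Gaussian conditioning gives the transition

$$(s,\mu)\ \longrightarrow\ (sa,\ \mu+g\xi),\qquad \xi\sim N(0,\Sigma_{x'x'}),\qquad g_x=\Sigma_{xx'}/\Sigma_{x'x'}, \tag{1}$$

with $g=0$ if $\Sigma_{x'x'}=0$. The vector $g$ and the law of $\xi$ depend only on $sa$.

### 2.2 Problem Formulation

The reward of an action is the expected reduction in total posterior variance:

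$$R_{sa}(\mu)\stackrel{\rm def}{=}\sum_{x\in\mathcal X}\operatorname{var}\big[\,\mathbb E[Y_x\mid d,\xi]\ \big|\ d\,\big]=\sum_{x\in\mathcal X}c_{sa,x}\,e^{2\mu_x}, \tag{2}$$

where the $c_{sa,x}\ge0$ do not depend on $\mu$. To see the second equality, write $Y_x=e^{\mu_x}e^{Z_x-\mu_x}$. The constant $e^{\mu_x}$ comes out of the variance squared, and the joint law of $Z_x-\mu_x$ and $\xi$ given $d$ depends only on $sa$.

The strictly adaptive MASP [7, (13)] is

$$U_i(s,\mu)=\max_a\Big\{R_{sa}(\mu)+\mathbb E\,U_{i+1}(sa,\mu+g\xi)\Big\}. \tag{3}$$

In (3) and in the recursions of Section 3, all values at stage $t+1$ are $0$.

## 3. VALUE-FUNCTION APPROXIMATIONS

### 3.1 Approximate MASP

A *scheme* assigns to each state and action a partition of the residual axis into $\nu$ intervals, called *cells*. Cells of probability zero are ignored. The *rounded residual* $\bar\xi$ is the conditional mean of $\xi$ on the cell containing it. Then aMASP [7, (15)] is

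$$\underline U_i^\nu(s,\mu)=\max_a\Big\{R_{sa}(\mu)+\mathbb E\,\underline U_{i+1}^\nu(sa,\mu+g\bar\xi)\Big\}. \tag{4}$$

A scheme is *centered* if its partitions do not depend on $\mu$. Equivalently, its cut points on the measurement axis keep fixed offsets from the predicted mean $\mu_{x'}$. The offsets are arbitrary and may vary with the route and action. Cutting at prescribed predictive quantiles is an example.

Let $\pi^{\nu*}(s,\mu)$ be a maximizer in (4), with any measurable rule for breaking ties. Its value in MASP is

$$Q_i(s,\mu)=R_{sa}(\mu)+\mathbb E\,Q_{i+1}(sa,\mu+g\xi),\qquad a=\pi^{\nu*}(s,\mu). \tag{5}$$

We use (5) only for schemes in which the bracket in (4) is continuous in $\mu$, as it is for centered schemes. Every value in this section lies between $0$ and a constant times $\sum_x e^{2\mu_x}$, so all expectations exist.

### 3.2 Contingency Plans

A *plan* $P$ at route $s$ consists of an action $a$, a finite partition of the residual axis, and one plan at $sa$ for each cell. Plans at stage $t+1$ are empty. Write $P[\xi]$ for the subplan attached to the cell containing $\xi$.

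To follow $P$, the team takes $a$, observes $\xi$, and continues with $P[\xi]$. The *score* and the *true value* of $P$ are, respectively,

$$L_P(\mu)=R_{sa}(\mu)+\mathbb E\,L_{P[\xi]}(\mu+g\bar\xi), \tag{6}$$

$$Q_P(\mu)=R_{sa}(\mu)+\mathbb E\,Q_{P[\xi]}(\mu+g\xi). \tag{7}$$

Undoing one rounding, fully or partly, cannot lower a score:

**LEMMA 3.1.** *Let $P$ be a plan at $s$ with first action $a$. Let $\xi'$ be either $\xi$ itself or its rounding on a refinement of the first partition of $P$. Then*

$$L_P(\mu)\le R_{sa}(\mu)+\mathbb E\,L_{P[\xi]}(\mu+g\xi').$$

*Proof.* Fix a cell $I$ with conditional mean $\beta$. By (6), the score of its subplan is a finite nonnegative combination of translates of rewards. By (2), this score has the form $\mu\mapsto\sum_x w_xe^{2\mu_x}$ with $w_x\ge0$.

For either choice of $\xi'$, we have $\mathbb E[\xi'\mid\xi\in I]=\beta$. So $e^y\ge1+y$ gives

$$\mathbb E\big[e^{2g_x\xi'}\mid\xi\in I\big]\ \ge\ e^{2g_x\beta}\,\mathbb E\big[1+2g_x(\xi'-\beta)\mid\xi\in I\big]=e^{2g_x\beta}.$$

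Multiply by $\Pr(\xi\in I)\,w_xe^{2\mu_x}$, sum over $x$ and $I$, and add $R_{sa}(\mu)$. ∎

### 3.3 Bounds and Policy Quality

Unfold (4) from a state $(s,\mu)$. At each node of the resulting finite tree, record the action of $\pi^{\nu*}$ and the partition used. This produces a plan $P^*$ with

$$L_{P^*}(\mu)=\underline U_i^\nu(s,\mu). \tag{8}$$

The main theorem follows by applying Lemma 3.1 to this plan and its subplans.

**THEOREM 3.2.** *For a log-Gaussian field, the following hold at every stage $i=0,\dots,t$ and every state $(s,\mu)$.*

*(a) For every scheme, $\underline U_i^\nu\le Q_{P^*}\le U_i$.*

*(b) For every centered scheme, $\underline U_i^\nu\le Q_i\le U_i$.*

*(c) If $\underline U^{\nu}$ comes from a centered scheme, and $\underline U^{\nu+1}$ comes from splitting one cell of it at each state and action, then $\underline U_i^\nu\le\underline U_i^{\nu+1}\le U_i$. The split may depend on the data.*

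*Proof.* The right sides of (3)–(7) are nondecreasing in the next-stage values. Hence, by backward induction, replacing "$=$" by "$\le$", or a maximum by a particular action, cannot raise the resulting values. We call this *comparison*. Comparing (5) and (7) with (3) gives $Q_i\le U_i$ and $Q_P\le U_i$.

(a) With $\xi'=\xi$, Lemma 3.1 says that scores satisfy (7) with "$\le$". So $L_P\le Q_P$ for every plan, and (8) gives the claim.

(b), (c) In a centered scheme, the partitions recorded in $P^*$ are the ones that (4) uses at every mean. Comparing (6) with (4) therefore gives $L_{P^*[\xi]}(\mu')\le\underline U^\nu_{i+1}(sa,\mu')$ for every $\mu'$. Together with (8) and Lemma 3.1, this yields

$$\underline U_i^\nu(s,\mu)\le R_{sa}(\mu)+\mathbb E\,\underline U_{i+1}^\nu(sa,\mu+g\xi'),\qquad a=\pi^{\nu*}(s,\mu), \tag{9}$$

at every state. For $\xi'=\xi$, comparison with (5) gives $\underline U_i^\nu\le Q_i$. For $\xi'$ the finer rounding, comparison with (4) for the finer scheme gives $\underline U_i^\nu\le\underline U_i^{\nu+1}$. Finally, $\underline U_i^{\nu+1}\le U_i$ by (a). ∎

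Parts (b) and (c) are Theorems 3.5 and 3.3 of [7]. Part (a) adds that, for any partitions, a team can earn the lower bound without replanning. It only has to check which cell contains each residual.

The form (2) matters only in Lemma 3.1 and for integrability. For other rewards convex in $\mu$, each score is a nonnegative combination of convex functions, and Jensen's inequality on each cell gives the lemma. The theorem then holds whenever its expectations are finite. This includes Gaussian fields, whose rewards do not depend on $\mu$.

## 4. EXAMPLES AND DISCUSSION

The proof of the main theorem is now complete. This section shows that its conventions cannot be dropped, treats the separate adaptivity theorem of [7], and compares the two proofs.

Both examples use the following *fork*. Let $S\sim N(0,1)$ and the Gaussian variables $\eta_+,\eta_-$ be independent, with $\operatorname{var}[e^{\eta_\pm}]=1$. Two locations $+$ and $-$ carry $Z_\pm=\eta_\pm\pm S/2$. Given $S$, the values $Y_\pm$ are independent with variances $e^{\pm S}$.

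### 4.1 Necessity of the Conventions

For use when replanning is unavailable, [7] also suggests a *nearest-value rule*. It replaces each measurement by the nearest value stored at the current node of the precomputed tree. The guarantee extends neither to this rule nor to arbitrary schemes.

**PROPOSITION 4.1.** *There is a log-Gaussian instance with one robot and $t=2$ in which:*

*(a) a scheme with cut points fixed on the measurement axis, and a refinement of it, give $Q_0<\underline U_0^2$ and $\underline U_0^3<\underline U_0^2$;*

*(b) for a centered scheme, the nearest-value rule earns less than $\underline U_0^2$.*

*Proof.* Add to the fork an independent $T\sim N(0,1)$ and two locations with

$$Z_A=T,\qquad Z_B=S+KT-2K^2,$$

where $K$ will be large. Put $r=\sum_\pm\operatorname{var}[\mathbb E[Y_\pm\mid S]]$. Add a sampled starting location and locations $C,D$, each independent of everything else, with $\operatorname{var}Y_C+\operatorname{var}Y_D=r+2$. The robot must visit $A$ first. It then visits either $C$ followed by $D$, or $B$ followed by one of $\pm$.

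Subtract $r$ and the common stage-0 reward from all values. The branch through $C$ is then worth $2$. At $B$ the residual is $S$, so given $T=\tau$, aMASP values the branch through $B$ at

$$\delta_K(\tau)+\mathbb E\,e^{|\bar S|},\qquad \delta_K(\tau)=\operatorname{var}[Y_B\mid T=\tau]=e^{2K\tau-4K^2}\operatorname{var}[e^S]. \tag{10}$$

As $K\to\infty$, $\delta_K\to0$ pointwise and $\mathbb E\,\delta_K(T)\to0$. A standard normal variable cut at $0$ rounds to $\pm b$, where $b=\sqrt{2/\pi}$ and $e^b>2$. Only the partitions at $A$ and $B$ affect the values.

(a) Cut $Z_A$ at $0$ and $Z_B$ at $Kb-2K^2$. For the refinement, add cuts at $1$ and $Kb-2K^2+1$, respectively. Given $T=\tau$, the residual $S$ is cut at $K(b-\tau)$, and in the refinement also at $K(b-\tau)+1$.

If $\tau\ne b$, these cuts tend to the same infinity. One cell then has probability tending to $1$ and mean tending to $0$. By Jensen's inequality, the other cells contribute at most the integral of $e^{|S|}$ over them, which tends to $0$. Thus (10) tends to $1$, and $C$ is eventually preferred. If $\tau=b$ and there are two cells, (10) tends to $e^b$. Hence

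$$\underline U_0^2\to(2+e^b)/2>2.$$

In the refinement, $T$ rounds to $-b$, to a point of $(0,\tfrac12)$, or to a point above $1$. None of these is $b$, so $\underline U_0^3\to2$.

In MASP, $T\ne b$ almost surely, so $\pi^{2*}$ selects $B$ with probability tending to $0$. That branch earns $\delta_K(T)+\mathbb E\,e^{|S|}$, so $Q_0\to2$.

(b) Cut every residual at $0$. Then aMASP always selects $B$, and $\underline U_0^2\to e^b$. The stored values of $Z_B$ are $\pm b+K\bar T-2K^2$, so the nearest-value rule moves to the location given by the sign of $S+K(T-\bar T)$. This sign converges almost surely to that of $T-\bar T$, which is independent of $S$. By dominated convergence, the rule's value tends to $\mathbb E\,e^{S}=e^{1/2}<e^b$.

Any sufficiently large $K$ gives both claims. ∎

In (a), for large $K$, the stage-1 value $\underline U_1^2$ is $2$ at $\tau=b\pm1$ and exceeds $2$ at $\tau=b$. It is therefore not convex. So the convexity lemma of [7] (Lemma 3.2 there) also needs a convention on partitions.

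### 4.2 Advantage of Adaptive Exploration

Suppose that $n$ team actions are chosen in batches of $j$, where $j$ divides $n$, and each batch depends on the data gathered before it. Let $V^j$ be the least expected sum of final posterior variances. Theorem 2.1 of [7] states that $V^j$ increases with $j$. This is correct when batch sizes are ordered by divisibility, but not otherwise.

**PROPOSITION 4.2.** *Let $j<j'$ be divisors of $n$. If $j$ divides $j'$, then $V^j\le V^{j'}$ for every field with finite variances. If not, some log-Gaussian instance has $V^j>V^{j'}$.*

*Proof.* If $j$ divides $j'$, a batch of $j'$ actions can be issued as $j'/j$ batches of $j$ while ignoring the intervening measurements. So $V^j$ is a minimum over a larger class of policies. This is the standard argument.

Otherwise $j'<n$, since $j$ divides $n$. Let one robot follow a forced path whose $j'$-th sample reveals $S$. Its next move is its only choice, between $+$ and $-$, after which the paths rejoin. The other locations lie on the forced path and are independent of everything else. Choosing $\pm$ leaves total variance $e^{\mp S}$.

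With batch size $j'$, the choice follows the observation of $S$, so $V^{j'}=\mathbb E\,e^{-|S|}<1$. With batch size $j$, moves $j'$ and $j'+1$ share a batch. The choice is then independent of $S$, and $V^j=e^{1/2}>1$. ∎

### 4.3 Comparison of the Proofs

Table 1 lists what replaces each ingredient of [7]. The saving comes from comparing the two problems for a fixed plan, so no analytic property has to be carried through the maximizations.

**Table 1: Ingredients of the two proofs.**

| Ingredient in [7] | Replacement here |
|---|---|
| Convexity of the reward (Lemma 2.7) | Scaling identity (2) |
| Convexity of $U_i$ (Theorem 2.8) | Not needed |
| Convexity of $\underline U_i^\nu$ (Lemma 3.2) | A fixed plan does no better than the optimum |
| Generalized Jensen bounds (Theorem 3.1) | $e^y\ge1+y$ |
| Separate results on refinement and policy quality (Theorems 3.3 and 3.5) | Two cases of inequality (9) |

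## 5. CONCLUSIONS

For a log-Gaussian field, the score of a fixed plan is a nonnegative combination of exponentials of the posterior mean, and rounding a residual cannot raise any of their expectations. For centered partitions, this observation proves the monotone bounds of Low, Dolan, and Khosla, together with their guarantee for the policy evaluated at the observed data. For arbitrary partitions, the lower bound remains valid and is earned by following a single plan, while the refinement and replanning guarantees can fail.
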